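# Sharp Worst-Case Exponents for the Number of α-Functions in Piecewise Affine POMDPs with Neural Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration for neuro-symbolic POMDPs (NS-POMDPs) represents the value function as a maximum of piecewise constant α-functions. The known bound on their number is doubly exponential in the horizon. We determine how much of this growth is necessary for an ε-approximation at all beliefs.

We consider discounted models with a compact environment in $\mathbb R^e$, polyhedral percepts and rewards, and finitely branching piecewise affine transitions. Let $\beta$ be the discount factor. Let $\kappa$ bound the exponential rate, in units of $\log(1/\beta)$, at which a strategy splits the environment along a fixed outcome of the noise. We prove that value iteration with a simple pruning rule needs at most $\exp(\varepsilon^{-E-o(1)})$ α-functions, where

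$$E=\max\Big\{\frac{2e}{e+1},\ \frac{2e\kappa}{2+(e-1)\kappa},\ \kappa\Big\}.$$

For every $e$, $\beta$ and $\kappa$, no smaller exponent is valid for all such models, even if arbitrary bounded measurable α-functions are allowed. For piecewise rigid motions the exponent is at most $2e/(e+1)<2$, whatever the network and the discount factor, and this is optimal in the worst case when $e\ge3$.

**Keywords:** neuro-symbolic systems, continuous-state POMDPs, value iteration, lower bounds, geometric discrepancy

## 1. Introduction

The value function of a partially observable Markov decision process (POMDP) is convex in the belief, and many solvers store it as a maximum of linear functions. The number of these functions is therefore a basic measure of cost. With $n$ states, rounding to a grid shows that $O(\varepsilon^{-n})$ of them give accuracy $\varepsilon$. With continuous states this argument is unavailable.

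Yan, Santos, Norman, Parker and Kwiatkowska [1] introduced NS-POMDPs, in which an agent with finitely many states observes a continuous environment through a neural classifier. Building on Porta et al. [2], they proved that maxima of piecewise constant α-functions are closed under the Bellman operator. Their backup turns a set $\Gamma$ into $|Act|\,|\Gamma|^{|S_A|}$ functions, where $Act$ is the set of actions and $S_A$ the set of agent states. For $|S_A|\ge2$, running it to accuracy $\varepsilon$ gives

$$\log|\Gamma|=O\big(\varepsilon^{-\log|S_A|/\log(1/\beta)}\big).\tag{1}$$

For their car parking example the exponent in (1) is about 15.5. They regard this algorithm as unscalable and turn to a point-based method, whose guarantee holds at one initial belief. This leaves open whether the growth comes from the algorithm or from the value function itself.

In this paper, we find the optimal worst-case exponent for piecewise affine models on compact environments. It is determined by the dimension $e$ and by a growth index $\kappa$, which counts how fast the environment is split once the noise is fixed. The numbers of actions, local states and noise outcomes do not otherwise enter.

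**Contributions.** For this class of models, we prove the following.

1. Value iteration with sup-norm pruning attains the exponent $E$ of the abstract (Theorem 1).
2. The exponent is optimal for every $e$, $\beta$ and $\kappa$ (Theorem 2). The lower bound covers all bounded measurable α-functions, including Gaussian mixtures.
3. For piecewise rigid motions the exponent is at most $2e/(e+1)$, which is optimal for $e\ge3$ (Theorem 3). For car parking this replaces 15.5 by $4/3$.

The lower bounds concern approximation at all beliefs, not at a single initial belief. The models that witness them grow in size as their exponent approaches the optimum.

**Structure of the paper.** Section 2 gives background and Section 3 defines the class of models. Sections 4 and 5 present the upper and lower bounds, and Section 6 treats rigid motions. Section 7 discusses related work and Section 8 concludes. Proofs are in the Appendix.

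## 2. Background

**Notation.** A *cell* is a subset of $\mathbb R^e$ defined by finitely many strict or non-strict affine inequalities. The letters $C$ and $c$ denote positive constants that may change between occurrences. In upper bounds they, and all $o(1)$ terms, may depend on the model. In lower bounds they depend only on $e$ and $\beta$.

**NS-POMDPs.** We use the model of [1]. It has finite sets $Loc$, $Per$ and $Act$ of local states, percepts and actions, and an environment $S_E\subseteq\mathbb R^e$. An agent state $s_A\in S_A=Loc\times Per$ has a nonempty set $\Delta_A(s_A)$ of available actions. Under action $a$:

- the next local state $loc'$ is drawn from $\delta_A(s_A,a)$;
- independently, the environment moves from $s_E$ to $s_E'=\delta_E^i(s_E,a)$ with probability $\mu_i$, where $i$ ranges over a finite set;
- the new percept is $obs_A(loc',s_E')$.

The agent observes only its agent states. Since the percept is determined by the other components, we identify the state space $S$ with $Loc\times S_E$.

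**Values.** Action $a$ in state $s$ earns a bounded reward $R_a(s)$, and rewards are discounted by $\beta\in(0,1)$. A belief $b$ consists of an agent state and a probability measure on the environment states compatible with it. The optimal value $V^\star(b)$ is the fixed point of the Bellman operator $T$, which is a monotone $\beta$-contraction. It lies between $L=\min R_a(s)/(1-\beta)$ and $U=\max R_a(s)/(1-\beta)$.

For a finite set $\Gamma$ of bounded measurable functions on $S$, put $V^\Gamma(b)=\max_{\alpha\in\Gamma}\int\alpha\,db$.

**Cited results.** We use the following two theorems.

**Fact 1 (Approximations of set systems [5]).** *Fix an integer $d\ge1$ and a constant $C_0$. Suppose that a family $\mathcal R$ of subsets of a finite set $X$ induces at most $C_0m^d$ subsets on each $m$-element subset of $X$, for all $m\geq 1$. Then for each $r\ge2$ there is a nonempty $A\subseteq X$ with $|A|\le C_1r^{2d/(d+1)}(\log r)^{C_1}$ and*
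$$\Big|\frac{|A\cap R|}{|A|}-\frac{|R|}{|X|}\Big|\le\frac1r\qquad\text{for all }R\in\mathcal R.$$
*Here $C_1$ depends only on $d$ and $C_0$.*

**Fact 2 (Spectral gap [6, 7, 8]; see [9]).** *For each $e\ge3$ there is a finite list $\mathcal G$ of rotations of $\mathbb R^e$, closed under inverses, such that the operator $MF(\xi)=|\mathcal G|^{-1}\sum_{g\in\mathcal G}F(g\xi)$ has norm less than 1 on the mean-zero functions in $L^2(\mathbb S^{e-1})$.*

## 3. Polyhedral NS-POMDPs

**Definition 1 (Polyhedral and rigid models).** An NS-POMDP is *polyhedral* if $S_E$ is compact and each local state $loc$ comes with a finite partition $\Phi_{loc}$ of $S_E$ into cells, such that on each cell:

- the percept is constant;
- for each available action $a$, the reward $R_a$ is constant and each $\delta_E^i(\cdot,a)$ is the restriction of an affine map.

It is *rigid* if all these affine maps are isometries.

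ReLU classifiers have such partitions, and both case studies of [1] are polyhedral.

We generate the randomness from a sequence $\omega$ of independent *seeds*. Each seed consists of an index $i$ and a uniform number in $[0,1)$, which selects the next local state by inverse transform sampling. A deterministic observation-based strategy $\sigma$, the seeds and the initial state then determine the run. Its *itinerary of length $t$* is the word $(loc_k,\phi_k,a_k,i_k)_{0\le k\le t}$, where $\phi_k\in\Phi_{loc_k}$ contains the environment state at step $k$.

**Definition 2 (Growth index).** Let $I_t$ be the maximum, over $\sigma$, $\omega$ and $loc_0$, of the number of itineraries of length $t$ obtained as the initial environment state varies. The *growth index* of the model is
$$\limsup_{t\to\infty}\frac{\log I_t}{t\log(1/\beta)}.$$

With $\sigma$, $\omega$ and $loc_0$ fixed, the cells determine the rest of the itinerary. Hence $I_t\le(\max_{loc}|\Phi_{loc}|)^{t+1}$, and the growth index is finite.

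**Definition 3 (Representation size).** $N(\varepsilon)$ is the least size of a set $\Gamma$ of bounded measurable functions with $|V^\star(b)-V^\Gamma(b)|\le\varepsilon$ for every belief $b$.

We write $E_e(\kappa)$ for the maximum in the abstract. Equivalently,

$$E_e(\kappa)=\begin{cases}2e/(e+1)&\text{if }0\le\kappa\le1,\\ 2e\kappa/(2+(e-1)\kappa)&\text{if }1\le\kappa\le2,\\ \kappa&\text{if }\kappa\ge2.\end{cases}$$

## 4. Pruned Value Iteration

A *backup* of $\Gamma$ chooses an action $a\in\Delta_A(s_A)$ for each $s_A$, and a function $\alpha_{s_A,s_A'}\in\Gamma$ for each pair of agent states. It is the function

$$\alpha(s)=R_a(s)+\beta\sum_{loc',\,i}\delta_A(s_A,a)(loc')\,\mu_i\,\alpha_{s_A,s_A'}(s').$$

Here $s$ has agent state $s_A$, the successor is $s'=(loc',\delta_E^i(s_E,a))$, and $s_A'$ is its agent state. If $\Gamma'$ is the set of all backups, then $V^{\Gamma'}=TV^\Gamma$, as in the proof of [1, Theorem 1].

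**Algorithm 1 (Pruned value iteration).**

1. Let $\delta=(1-\beta)\varepsilon/2$, and let $\bar t\ge1$ be least with $\beta^{\bar t}(U-L)\le\varepsilon/2$.
2. Let $\Gamma_0$ consist of the constant function $L$.
3. For $t=1,\dots,\bar t$, let $\Gamma_t$ be a maximal set of backups of $\Gamma_{t-1}$ whose pairwise sup-norm distances exceed $\delta$.
4. Return $\Gamma_{\bar t}$.

To bound the size of the output, let $f_{\sigma,t}(s)$ be the expected reward at step $t$ under a deterministic strategy $\sigma$ started in $s$.

**Lemma 1 (Covering one step).** *Consider a polyhedral model with $|R_a|\le1$. For $0<\delta<1$, the functions $f_{\sigma,t}$, as $\sigma$ varies, can be covered by sup-norm balls of radius $\delta$ whose number has logarithm at most*
$$C\big(1+t+\log(1/\delta)\big)^C\min\big\{I_t\,\delta^{-2},\ (I_t/\delta)^{2e/(e+1)}\big\}.$$

**Theorem 1 (Upper bound).** *For a polyhedral NS-POMDP in $\mathbb R^e$ with growth index at most $\kappa$, Algorithm 1 returns a set $\Gamma$ of piecewise constant functions with $V^\star-\varepsilon\le V^\Gamma\le V^\star$. Moreover, as $\varepsilon\to0$,*
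$$\max_{t\le\bar t}\log|\Gamma_t|\le\varepsilon^{-E_e(\kappa)-o(1)}.$$

The algorithm does not need to know $\kappa$. The three regimes of $E_e$ correspond to the dominant step being near the start, in the interior, or near the end of the horizon $\bar t$.

## 5. Lower Bounds

### 5.1 Betting models

In a *betting model*, $S_E$ consists of two disjoint congruent copies of a polytope $D$. We write its points as $(z,v)$ with $z\in\{\pm1\}$ and $v\in D$. The sign $z$ never changes, and it affects neither the percepts nor the motion of $v$.

The local states form a Markov chain that is independent of percepts and actions. It begins in *start*, where the percept is constant. A state *bet* always leads to an absorbing state *end*. Every local state other than *bet* has one available action, which moves $v$ deterministically and earns nothing. In *bet* the agent chooses $a\in\{\pm1\}$ and earns $az\mathbf 1[v\in W]$, for a fixed cell $W$.

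The bet is the agent's only decision. Hence, for a belief $b$ in *start*,

$$V^\star(b)=\sum_\pi\Pr(\pi)\,\beta^{|\pi|}\sum_o\Big|\int z\,\mathbf 1[v\in D_{\pi,o}]\,db\Big|.\tag{2}$$

Here $\pi$ ranges over paths of local states from *start* to *bet*, and $|\pi|$ is the number of transitions. The index $o$ ranges over percept sequences, and $D_{\pi,o}$ is the set of initial $v$ that produce $o$ along $\pi$ and finish in $W$. Each term of (2) is convex in $b$. We will exploit this by analysing only some of the terms.

### 5.2 Test beliefs

Write $v=(x,y)\in\mathbb R^{e-1}\times\mathbb R$. We assume that $D$ contains the simplex
$$D_0=\{(x,y)\ge0:\ y+\textstyle\sum_ix_i\le1\}.$$

Let $q$ be a large integer, let $n=\lfloor q/4\rfloor$, and let $n'$ be either $1$ or $\lfloor n/(2e)\rfloor$. Put
$$J=\{0,\dots,n'-1\}^{e-1}\times\{1,\dots,n\},\qquad m=|J|.$$

Let $\Psi_0(w)=\max(0,1-|w|)$ and $\Psi_r(w)=\Psi_{r-1}(w)-\Psi_{r-1}(w-1)$. The function $\Psi_r$ is $2^r$-Lipschitz and is supported on $[-1,r+1]$. For $(X,l)\in J$, let $\nu_{X,l}$ be the image of the signed measure $\Psi_e'(Y-l)\,dY$ under $Y\mapsto(X,Y)/q$. For large $q$, its support lies in $\frac12D_0$.

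For $f\in[-1,1]^J$, put $\nu_f=\sum f_{X,l}\nu_{X,l}$. Let $\bar\nu=\sum|\nu_{X,l}|$, and let $Z\le2^{e+1}m$ be its total mass. The *test belief* $b_f$ has local state *start* and places the measure $(\bar\nu+z\nu_f)/(2Z)$ on copy $z$. It is affine in $f$, and the integral in (2) equals $\nu_f(D_{\pi,o})/Z$.

Define
$$A_rf(u,w)=\sum_{(X,l)\in J}f_{X,l}\,\Psi_r(w-l-\langle u,X\rangle).$$
Integrating in $Y$ gives the measures of half-spaces and slabs:

$$\begin{aligned}\nu_f\{q(y+\langle u,x\rangle)<w\}&=A_ef(u,w),\\ \nu_f\{w-1\le q(y+\langle u,x\rangle)<w\}&=A_{e+1}f(u,w).\end{aligned}\tag{3}$$

For $r\in\{e,e+1\}$, $u\in[0,1]^{e-1}$ and large $q$, the function $A_rf(u,w)$ vanishes unless $0<w<2n$. For $\theta\in[0,1)$, define the seminorm
$$\|f\|_{r,\theta}=\int_{[0,1]^{e-1}}\sum_{j\in\mathbb Z}|A_rf(u,j+\theta)|\,du.$$
When $e=1$ there are no variables $x$, $X$ or $u$, and the integral is omitted.

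**Lemma 2 (Radon estimate).** *For large $q$, $r\in\{e,e+1\}$ and all $\theta$, we have $\|f\|_{r,\theta}\le C\sqrt n\,|f|_2$. If $f$ is uniform on $\{\pm1\}^J$, then $\mathbb E\|f\|_{r,\theta}\ge c\sqrt{nm}$.*

**Lemma 3 (Many α-functions).** *Let $\|\cdot\|$ be one of these seminorms, or their average over $\theta$. Suppose that, for some $\lambda>0$ and all $f\in[-1,1]^J$,*
$$V^\star(b_f)=\lambda\big(\|f\|+g(f)\big)+G(f),$$
*where $G$ is convex and $|g|\le C$. Then, for large $q$, we have $\log N(c\lambda\sqrt{nm})\ge cm$.*

### 5.3 The construction

Fix $\kappa>0$ and an integer $B\ge2$, and let $\ell=\lceil\log B/(\kappa\log(1/\beta))\rceil$. Take $D=D_0$ and $W=\{y<1\}$, and embed $(z,x,y)$ in $\mathbb R^e$ as $(x,z(1+y))$. The local states are listed below. Digits $d$ are always drawn uniformly, from $\{0,\dots,B-1\}^{e-1}$ for *shear* and from $\{0,\dots,B-1\}$ for *cut*.

| Local state | Image of $(x,y)$ | Next local state |
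|---|---|---|
| *start* | $(x,y)$ | a *shear* |
| $shear_d$ | $(x/B,\ y+\langle d,x\rangle/B)$ | a *shear*, a *cut* or $zoom_1$, each with probability $1/3$ |
| $cut_d$ | $(0,\ \min\{1,\max\{0,By-d\}\})$ | a *cut* or *bet*, each with probability $1/2$ |
| $zoom_1$ | $(0,\ By-j)$, where $j=\min\{\lfloor By\rfloor,B-1\}$ | see below |
| $zoom_2,\dots,zoom_\ell$ | $(x,y)$ | see below |
| *bet*, *end* | $(x,y)$ | *end* |

For $i<\ell$, $zoom_i$ leads to $zoom_{i+1}$. The state $zoom_\ell$ leads to $zoom_1$ or *bet*, each with probability $1/2$. All the maps send $D_0$ into itself. For $\kappa=0$ we delete the *zoom* states and redirect their incoming transitions to *end*.

The percept is $j$ in $zoom_1$ and constant elsewhere. Two ReLU neurons compute $y$ from the last coordinate. The percept $j$ then maximises the affine score $jBy-j(j+1)/2$, with ties resolved upwards.

The shears select a random direction. The cuts then select a random half-space with that normal, whereas the zooms reveal a thin slab.

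**Theorem 2 (Lower bound).** *Let $e\ge1$, $\beta\in(0,1)$, $\kappa\ge0$ and $\eta>0$. For sufficiently large $B$, the above polyhedral NS-POMDP has growth index at most $\kappa$ and satisfies*
$$\log N(\varepsilon)\ge\varepsilon^{-E_e(\kappa)+\eta}$$
*for all sufficiently small $\varepsilon$.*

**Remark 1.** Suppose that every belief is encoded by a string of $s$ bits from which an ε-optimal strategy can be decoded. The value functions of the decoded strategies form a set $\Gamma$ as in Definition 3, so $2^s\ge N(\varepsilon)$. Theorem 2 therefore also limits every such compression of beliefs.

## 6. Rigid Motions

Rigid motions describe vehicles that translate and turn, and that stay in place when a move is blocked. The next lemma adapts Buzzi's zero entropy theorem for piecewise isometries [10] to maps chosen by a strategy.

**Lemma 4 (Zero growth).** *Every rigid polyhedral NS-POMDP has growth index $0$.*

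**Theorem 3 (Rigid motions).**

1. *For every rigid polyhedral NS-POMDP in $\mathbb R^e$, the output of Algorithm 1 satisfies $\log|\Gamma|\le\varepsilon^{-2e/(e+1)-o(1)}$.*
2. *For every $e\ge3$, $\beta\in(0,1)$ and $\eta>0$, there is a rigid polyhedral NS-POMDP in $\mathbb R^e$ with a single percept such that $\log N(\varepsilon)\ge\varepsilon^{-2e/(e+1)+\eta}$ for all sufficiently small $\varepsilon$.*

Thus, for rigid motions in dimension at least three, no ReLU classifier gives a larger worst-case exponent than a constant one.

**Example 1.** The car parking model of [1, Example 1] has 32 agent states. With $\beta=0.8$, the exponent in (1) is $\log32/\log1.25\approx15.5$. The model is rigid and planar, so Theorem 3 gives $4/3$. This upper bound, which we do not claim is tight for the example, persists under any finite set of rigid moves, any ReLU classifier and any discount factor. ∎

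**Remark 2.** Both lower bounds remain true if accuracy is required only on the particle-based beliefs of [1], or only on its region-based beliefs. For each $q$, the proofs evaluate $\nu_f$ on finitely many half-spaces and slabs whose boundaries are $\bar\nu$-null. Replace the positive and negative parts of each $\nu_{X,l}$ by sufficiently close combinations of particles, or of small boxes, with the same mass. The resulting change is absorbed into $g$ in Lemma 3, whose proof uses only the beliefs $b_f$.

## 7. Related work

The closest work is [1], which extends the α-functions of [2] to neural perception and has since been generalised to one-sided stochastic games [3]. The count behind (1) is the classical count of policy trees; see [4]. To our knowledge, no matching bounds on $N(\varepsilon)$ were known for these models.

Pruning up to a tolerance is an established technique [11], and our contribution to Algorithm 1 is its analysis. Covering numbers of reachable beliefs control planning from one initial belief [12], and lower bounds for finite-memory controllers are studied in [13]. Both measure quantities different from $N(\varepsilon)$.

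The exponent $2e/(e+1)$ is familiar from the discrepancy of half-spaces [5, 14] and from the metric entropy of shallow threshold networks [16, 17]. An entropy lower bound does not by itself bound $N(\varepsilon)$, because a convex set can have large entropy and few vertices. The betting models and Lemma 3 close this gap.

Several proof ideas are borrowed. The first half of Lemma 1 is Maurey's sampling method [18], and the second follows the use of discrepancy for uniform approximation in [17]. The finite differences in Lemma 2 come from discrepancy lower bounds [14, 15]. Lemma 3 ends with a standard subgaussian estimate, and Lemma 4 follows the multiplicity argument of [10].

## 8. Conclusions

For polyhedral NS-POMDPs in $\mathbb R^e$ with growth index at most $\kappa$, the worst-case exponent of $\log N(\varepsilon)$ is exactly $E_e(\kappa)$. Adding one pruning step to the value iteration of [1] attains it, and no other family of α-functions can lower it. For rigid motions the exponent is below 2, and its worst-case value is $2e/(e+1)$ when $e\ge3$. We have not determined the worst case for rigid motions in dimensions one and two, nor the size of the $o(1)$ terms.

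## Appendix A. Proofs from Section 4

**Proof of Lemma 1.** It suffices to treat one initial local state, since the covers for different local states can be multiplied.

*Cells of itineraries.* There are at most $C^{t+1}$ possible itineraries of length $t$. For such a word $w$, let $\phi_w$ be the set of points of $\phi_0$ whose successive images, under the affine maps named by $w$, lie in $\phi_1,\dots,\phi_t$. This is a bounded cell defined by at most $C(t+1)$ inequalities. The word also determines the reward $r_w$ at step $t$.

Fix $\sigma$ and $\omega$. If some initial state has itinerary $w$, then the set of all such states is exactly $\phi_w$. Indeed, by induction on the step, all points of $\phi_w$ give the same percepts, actions and local states. The reward at step $t$ is therefore a sum
$$g_\omega=\sum_w r_w\mathbf 1_{\phi_w}$$
over at most $I_t$ words, and $f_{\sigma,t}=\mathbb E_\omega g_\omega$.

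The hyperplanes defining all the cells $\phi_w$ form an arrangement with $M\le C^{t+1}$ faces of all dimensions. Every $g_\omega$ is constant on each face.

*First bound.* Draw $k=\lceil2\delta^{-2}\log(4M)\rceil$ independent seed sequences. By Hoeffding's inequality and a union bound over the faces, the average of the corresponding $g_\omega$ is uniformly within $\delta$ of $f_{\sigma,t}$ with positive probability. Such an average is specified by $k$ lists of at most $I_t$ words. The logarithm of the number of averages is thus at most $CkI_t(t+1)$, as required.

*Second bound.* The closure of a nonempty $\phi_w$ is a polytope with at most $C(t+1)^e$ vertices, all of which are vertices of the arrangement. The cell $\phi_w$ is a union of relative interiors of faces of this polytope. Triangulating without new vertices therefore partitions $\phi_w$ into at most $C(t+1)^{e(e+1)}$ relatively open simplices. Consequently,
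$$f_{\sigma,t}=\sum_\tau c_\tau\mathbf 1_\tau,\qquad\sum_\tau|c_\tau|\le Q:=C(t+1)^{e(e+1)}I_t,$$
where $\tau$ ranges over a family of at most $C^{t+1}$ simplices that does not depend on $\sigma$.

Treat the positive and negative coefficients separately. After adding the empty simplex with a suitable weight, each part is $Q$ times a convex combination of indicators. Up to uniform error $\delta/4$, it is $Q$ times the average over a finite multiset $X$ of simplices.

On $X$, consider the sets $\{\tau:v\in\tau\}$ for $v\in\mathbb R^e$. Membership in a relatively open simplex is determined by the signs of $e+1$ affine functions. So these sets induce at most $Cm^e$ subsets on any $m$ elements of $X$, where $C$ depends only on $e$.

Apply Fact 1 with $d=e$ and $r=4Q/\delta$. At a further error of $\delta/4$, we can replace $X$ by a multiset of at most $Cr^{2e/(e+1)}(\log r)^C$ simplices. Each simplex is specified by $O(t+1)$ bits, and $\log I_t=O(t+1)$. Counting the pairs of such multisets gives the second bound. ∎

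**Proof of Theorem 1.** By maximality, every backup is within $\delta$ of a member of $\Gamma_t$. Hence
$$TV^{\Gamma_{t-1}}-\delta\le V^{\Gamma_t}\le TV^{\Gamma_{t-1}}.$$
Induction gives $V^\star-\beta^t(U-L)-\delta/(1-\beta)\le V^{\Gamma_t}\le V^\star$, which is the accuracy claim at $t=\bar t$.

Also by induction, each member of $\Gamma_t$ equals $\sum_{k<t}\beta^kf_{\sigma,k}+\beta^tL$ for some deterministic strategy $\sigma$. In particular, it is piecewise constant.

Rescale so that $|R_a|\le1$, which changes $\varepsilon$ by a constant factor. For each $k<t$, cover the functions $f_{\sigma,k}$ with balls of radius $\delta_k=\delta\beta^{-k}/(2\bar t)$. One ball suffices if $\delta_k\ge1$. Summing the centres with weights $\beta^k$, and adding $\beta^tL$, gives a cover of $\Gamma_t$ of radius $\delta/2$. Each of its balls contains at most one member of $\Gamma_t$. So $\log|\Gamma_t|$ is at most the sum of the logarithms of the sizes of these $t=O(\log(1/\varepsilon))$ covers.

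Put $u=\min\{1,\ k\log(1/\beta)/\log(1/\varepsilon)\}$. Uniformly in $k<\bar t$,
$$I_k\le\varepsilon^{-\kappa u-o(1)},\qquad1/\delta_k\le\varepsilon^{-(1-u)-o(1)}.$$
By Lemma 1, it remains to show that, for $u\in[0,1]$,
$$\min\Big\{\kappa u+2(1-u),\ \frac{2e}{e+1}(\kappa u+1-u)\Big\}\le E_e(\kappa).$$

If $\kappa\le1$, the second expression is at most $2e/(e+1)$. If $\kappa\ge2$, the first is at most $\kappa$. If $1\le\kappa\le2$, the first is nonincreasing in $u$ and the second is nondecreasing. They agree at $u=2/(2+(e-1)\kappa)$, where their value is $2e\kappa/(2+(e-1)\kappa)$. ∎

## Appendix B. Proofs from Section 5

**Proof of Lemma 2.** *Upper bound.* Write $\chi(s)=\exp(2\pi is)$ and $\hat f_X(\xi)=\sum_lf_{X,l}\chi(-l\xi)$. The Fourier transform of $\Psi_0$ is $\hat\Psi_0(\zeta)=(\sin(\pi\zeta)/(\pi\zeta))^2\ge0$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\Psi_0(j+s)\chi(-j\xi)=\sum_{k\in\mathbb Z}\hat\Psi_0(\xi+k)\,\chi((\xi+k)s).$$
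Taking $s=0$ shows that $\sum_k\hat\Psi_0(\xi+k)=1$.

For $0<|\xi|\le1/2$, the Fourier series $\sum_jA_rf(u,j+\theta)\chi(-j\xi)$ therefore equals
$$(1-\chi(-\xi))^r\sum_k\hat\Psi_0(\xi+k)\,\chi((\xi+k)\theta)\sum_X\hat f_X(\xi)\,\chi(-(\xi+k)\langle u,X\rangle).\tag{4}$$

Put $\zeta=\xi+k$, so that $|\zeta|\ge|\xi|$. Substitute $|\zeta|u$ for $u$, enlarge the cube to integer side length, and use orthogonality. For any coefficients $c_X$, this gives
$$\int_{[0,1]^{e-1}}\Big|\sum_Xc_X\chi(-\zeta\langle u,X\rangle)\Big|^2du\le\Big(\frac{\lceil|\zeta|\rceil}{|\zeta|}\Big)^{e-1}\sum_X|c_X|^2\le\Big(1+\frac1{|\xi|}\Big)^{e-1}\sum_X|c_X|^2.$$

By Minkowski's inequality, the $L^2(du)$ norm of (4) is at most
$$(2\pi|\xi|)^r(1+1/|\xi|)^{(e-1)/2}\Big(\sum_X|\hat f_X(\xi)|^2\Big)^{1/2}.$$
The prefactor is bounded because $r\ge e$. Parseval's identity now gives
$$\int\sum_j|A_rf(u,j+\theta)|^2du\le C|f|_2^2.$$
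At most $2n$ values of $j$ contribute, so Cauchy–Schwarz proves the upper bound.

*Lower bound.* Fix $u\in[0,1]^{e-1}$ and $w\in[n/2+r+1,\,n)$. For each $X$ we have $0\le\langle u,X\rangle\le n/2$. So $w-\langle u,X\rangle=l_0+s$, where $s\in[0,1)$ and $l_0$ is an integer with $r+1\le l_0\le n-1$.

In $A_rf(u,w)$, the coefficients of $f_{X,l_0+1}$ and $f_{X,l_0-r}$ are
$$\Psi_r(s-1)=s\qquad\text{and}\qquad\Psi_r(s+r)=(-1)^r(1-s).$$
Their squares sum to at least $1/2$. Summing over $X$, the squares of all coefficients total at least $m/(2n)$.

Khintchine's inequality gives $\mathbb E|A_rf(u,w)|\ge c\sqrt{m/n}$. For large $q$, this applies to at least $n/4$ of the values $w=j+\theta$. Summing over them and integrating in $u$ completes the proof. ∎

**Proof of Lemma 3.** By Lemma 2, there are $K=C\sqrt n$ and a constant $\gamma\in(0,1]$ with
$$\|f\|\le K|f|_2,\qquad\mathbb E\|f\|\ge\gamma K\sqrt m.$$
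Call a sign vector *good* if $\|f\|\ge\gamma K\sqrt m/2$. Since every sign vector has $\|f\|\le K\sqrt m$, a fraction at least $\gamma/2$ of them are good.

Let $\varepsilon=\lambda\gamma K\sqrt m/16$, and let $\Gamma$ have accuracy $\varepsilon$. Some $\alpha\in\Gamma$ attains $V^\Gamma(b_f)$ for all $f$ in a set $F$ of good vectors with $|F|\ge\gamma2^m/(2|\Gamma|)$. Let $\bar f$ be the mean of $F$. Since $b_f$ is affine in $f$,
$$\operatorname{avg}_{f\in F}V^\star(b_f)\le\int\alpha\,db_{\bar f}+\varepsilon\le V^\star(b_{\bar f})+2\varepsilon.$$

For large $q$ we have $|g|\le\gamma K\sqrt m/16$. As $G$ is convex, the last display implies
$$\lambda\Big(\frac{\gamma K\sqrt m}2-K|\bar f|_2-\frac{\gamma K\sqrt m}8\Big)\le2\varepsilon.$$
Thus $|\bar f|_2\ge\gamma\sqrt m/4$.

On the other hand, Jensen's inequality and $\cosh s\le\exp(s^2/2)$ give
$$\exp(|\bar f|_2^2)\le\operatorname{avg}_{f\in F}\exp\langle\bar f,f\rangle\le\frac{2|\Gamma|}\gamma\exp(|\bar f|_2^2/2).$$
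Hence $|\Gamma|\ge(\gamma/2)\exp(\gamma^2m/32)$. Since $m\to\infty$ with $q$, the lemma follows. ∎

**Proof of Theorem 2.** *Growth index.* We use the evident partitions. Each copy of $D_0$ has three cells in $cut_d$, $B$ cells in $zoom_1$, two cells in *bet*, and one cell otherwise.

Fixing the seeds fixes the path of local states. A cut sends its two outer cells to single points, which are never split again. So $k$ cuts create at most $2k+1$ itineraries in each copy. Visits to $zoom_1$ are $\ell$ steps apart. Therefore
$$I_t\le4(2t+3)B^{t/\ell+1},$$
and the growth index is at most $\log B/(\ell\log(1/\beta))\le\kappa$. When $\kappa=0$, the last factor is absent.

*Shears.* Let $q=B^k$ and $k'=(e+2)k$. After $k'$ shears with digits $d_1,\dots,d_{k'}$, the last coordinate of $v$ is
$$y'=y+\langle u,x\rangle,\qquad u=\sum_sd_sB^{-s},$$
where $(x,y)$ is the initial point. The vector $u$ is uniform on the grid of mesh $q^{-(e+2)}$ in $[0,1)^{e-1}$.

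For $r\in\{e,e+1\}$ and $f\in[-1,1]^J$, the function $u\mapsto\sum_{w=1}^q|A_rf(u,w)|$ has Lipschitz constant at most $Cqmn'\le Cq^{e+2}$. Its average over the grid is therefore

$$\|f\|_{r,0}+O(1).\tag{5}$$

*Cut paths.* Consider the paths with $k'$ shears followed by $k$ cuts and the bet. If the cuts have digits $d_1,\dots,d_k$, then $w=1+\sum_sd_sB^{k-s}$ is uniform on $\{1,\dots,q\}$. The cuts send $y'$ to $\min\{1,\max\{0,qy'-w+1\}\}$. So the run finishes in $W$ exactly when $qy'<w$.

By (3) and (5), these paths contribute $\lambda(\|f\|_{e,0}+O(1))$ to (2), where
$$\lambda=\frac{3^{-k'}2^{-k}\beta^{1+k'+k}}{qZ}\ge\frac{C^{-k}}{qm}.$$

*Zoom paths.* For $\kappa>0$, consider the paths with $k'$ shears followed by $k$ rounds of zooming and the bet. On the support of $b_f$ we have $y'<1$. The percepts are then the first $k$ digits of $y'$ in base $B$, and the run finishes in $W$. The percepts thus identify the integer $w$ with $w-1\le qy'<w$.

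By (3) and (5), these paths contribute $\lambda(\|f\|_{e+1,0}+O(1))$ to (2), where
$$\lambda=\frac{3^{-k'}2^{-k}\beta^{1+k'+k\ell}}Z\ge\frac{C^{-k}q^{-1/\kappa}}m.$$
The inequality uses $\beta^{k\ell}\ge\beta^kq^{-1/\kappa}$, which follows from the choice of $\ell$.

*Conclusion.* In both cases the remaining terms of (2) are convex in $f$, so Lemma 3 applies. For all large $k$ it gives $\log N(C^{-k}q^{-s})\ge cq^{p}$, with the following parameters.

| Paths | $n'$ | $p$ | $s$ | $p/s$ |
|---|---|---|---|---|
| cut | $\lfloor n/(2e)\rfloor$ | $e$ | $(e+1)/2$ | $2e/(e+1)$ |
| zoom | $\lfloor n/(2e)\rfloor$ | $e$ | $(e-1)/2+1/\kappa$ | $2e\kappa/(2+(e-1)\kappa)$ |
| zoom | $1$ | $1$ | $1/\kappa$ | $\kappa$ |

The constant $C$ does not depend on $B$, and $C^{-k}=q^{-\log C/\log B}$. The function $N$ is nonincreasing, and the accuracies for consecutive $k$ have a fixed ratio. Therefore, for fixed $B$ and all small $\varepsilon$,
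$$\log N(\varepsilon)\ge\varepsilon^{-p/(s+\log C/\log B)+o(1)}.$$
Choose the available row with the largest $p/s$, which equals $E_e(\kappa)$, and take $B$ large. ∎

## Appendix C. Proofs from Section 6

**Proof of Lemma 4.** Let $\mathcal H$ be the finite set of hyperplanes defining the cells, $\mathcal N$ a set of unit normals for them, and $\mathcal I$ the finite set of isometries in the model.

*Linear trees.* A *linear tree* is a rooted tree in which each node $v$ carries an orthogonal map $O_v$ and a set of queries $\mathcal N_v\subseteq\mathcal N$. For each child $v'$ of $v$, the map $O_{v'}O_v^{-1}$ is the linear part of a member of $\mathcal I$. A vector $x$ moves from $v$ to a child determined by the signs, in $\{-,0,+\}$, of $\langle n,O_vx\rangle$ for $n\in\mathcal N_v$.

The *rank* of the tree is the dimension of the span $H$ of all the pulled-back normals $O_v^{\mathsf T}n$. Let $P_r(t)$ be the largest number of nodes of depth $t$ reached in a linear tree of rank at most $r$. We show by induction on $r$ that $\log P_r(t)=o(t)$. Clearly $P_0(t)=1$.

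Fix $k$. Let $\mathcal N_k$ be the finite set of vectors $O^{\mathsf T}n$, where $n\in\mathcal N$ and $O$ is a product of fewer than $k$ linear parts. By compactness there is $\delta\in(0,1)$ with the following property: if a unit vector $y$ lies in the span of a subset of $\mathcal N_k$, then some member $n$ of that subset has $|\langle n,y\rangle|>\delta$.

The path of $x$ depends only on its projection to $H$, up to positive scaling. Partition the unit sphere of $H$ into at most $C\delta^{-e}$ parts of diameter at most $\delta$. Fix a part $Q$, a point $y\in Q$ and a node $v$.

The pulled-back normals in the $k$ levels starting at $v$ lie in $O_v^{\mathsf T}\mathcal N_k$. Those whose sign is not constant on $Q$ have inner product at most $\delta$ with $y$ in absolute value. By the choice of $\delta$, their span does not contain $y$, so it has dimension at most $r-1$.

Replacing all other queries by their constant answers gives a linear tree of rank at most $r-1$ with the same paths on $Q$. Applying this to successive blocks of $k$ levels, and counting the zero vector separately, we obtain
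$$P_r(t)\le1+C\delta^{-e}P_{r-1}(k)^{\lceil t/k\rceil}.$$
Thus $\limsup_t t^{-1}\log P_r(t)\le k^{-1}\log P_{r-1}(k)$. Letting $k\to\infty$ completes the induction.

*Itineraries.* For fixed $\sigma$, $\omega$ and $loc_0$, the itineraries form a tree. Each node carries the composition of the isometries applied so far. The next node is determined by the signs of the current environment state with respect to $\mathcal H$.

Fix $k$, and let $\mathcal H_k$ consist of the preimages of $\mathcal H$ under products of fewer than $k$ members of $\mathcal I$. Since $S_E$ is compact, there is $\delta\in(0,1)$ such that any members of $\mathcal H_k$ passing within $\delta$ of one point of $S_E$ have a common point.

Partition $S_E$ into at most $C\delta^{-e}$ parts of diameter at most $\delta$. Consider the initial states in one part that reach a given node. Their current positions form a subset of $S_E$ of diameter at most $\delta$. The members of $\mathcal H_k$ whose sign is not constant on this subset therefore have a common point.

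Take that point as the origin and replace the other queries by their constant answers. The next $k$ levels then form a linear tree. Hence
$$I_t\le C\delta^{-e}P_e(k)^{\lceil(t+1)/k\rceil}.$$
Letting $t\to\infty$ and then $k\to\infty$ proves the lemma. ∎

**Proof of Theorem 3.** Part 1 follows from Lemma 4 and Theorem 1. We prove part 2.

*Equidistribution.* Take $\mathcal G$ and $M$ from Fact 2, and let $\rho_0\in(0,1)$ bound the norm of $M$ on mean-zero functions. Let $F$ be 1-Lipschitz on the sphere. Then $M^jF-\int F$ is 1-Lipschitz and has $L^2$ norm at most $2\rho_0^j$.

If its sup norm is $s\le2$, then its absolute value is at least $s/2$ on a cap of measure at least $cs^{e-1}$. So $s^{e+1}\le C\rho_0^{2j}$. With $\rho=\rho_0^{2/(e+1)}$, this gives

$$\Big\|M^jF-\int F\Big\|_\infty\le C\rho^j.\tag{6}$$

*The model.* We use a betting model with a single percept, $D=[-3,3]^e$ and $W=\{v_1<0\}$. The two copies of $D$ are its translates by $\pm4$ in the last coordinate. Fix an integer $B$, and let $v_0=(1,0,\dots,0)$.

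There are two families of local states, *turn* and *turn′*, each indexed by words of length $B$ over $\mathcal G$. Words are always drawn uniformly, and such a state applies the product of its word to $v$. A further state *shift* adds $v_0$ to $v$. The remaining states do not move $v$, and a move that would leave $D$ is replaced by the identity. The model is therefore rigid and polyhedral. Its transitions are as follows:

- *start* leads to a *turn*;
- a *turn* leads to a *turn* or to *shift*, each with probability $1/2$;
- *shift* leads to a *turn′*;
- a *turn′* leads to a *turn′* or to *bet*, each with probability $1/2$.

Consider the paths with exactly $k$ states from each family. Their total discounted probability is $\lambda_0=4^{-k}\beta^{2k+2}$. On the support of a test belief we have $|v|\le2$ throughout such a path, so no move is blocked.

The final point is $g'(gv+v_0)$, where $g$ and $g'$ are independent products of $Bk$ uniform members of $\mathcal G$. It lies in $W$ exactly when $\langle\xi,v\rangle<s$, where
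$$\xi'=g'^{\mathsf T}v_0,\qquad\xi=g^{\mathsf T}\xi',\qquad s=-\xi'_1.$$

Let $\mathsf P$ be the law under which $\xi$ is uniform on the sphere and $s$ is independent of it, with density proportional to $(1-s^2)^{(e-3)/2}$ on $[-1,1]$. Apply (6) first to $g$, conditionally on $\xi'$, and then to $g'$. For every $\Lambda$-Lipschitz function $F$, this gives

$$\Big|\mathbb EF(\xi,s)-\int F\,d\mathsf P\Big|\le C\Lambda\rho^{Bk}.\tag{7}$$

*Reduction to Lemma 3.* Take test beliefs with $q=\lfloor\rho^{-Bk/(e+2)}\rfloor$ and $n'=\lfloor n/(2e)\rfloor$. Fix a Lipschitz function $\psi$ from the sphere to $[0,1]$ that equals 1 where $\xi_e\ge1/\sqrt e$ and 0 where $\xi_e\le1/(2\sqrt e)$. Put
$$F_f(\xi,s)=\psi(\xi)\,\big|\nu_f\{v:\langle\xi,v\rangle<s\}\big|.$$

Where $\psi>0$, the measure in this formula is $A_ef(u,qs/\xi_e)$ with $u=(\xi_1,\dots,\xi_{e-1})/\xi_e$, by (3). So $F_f$ is $Cqm$-Lipschitz. By (7) and $m\le q^e$, its expectation is $\int F_f\,d\mathsf P+O(1/q)$.

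Since $0\le\psi\le1$, formula (2) gives
$$V^\star(b_f)=\frac{\lambda_0}Z\Big(\int F_f\,d\mathsf P+O(1/q)\Big)+G_1(f),$$
with $G_1$ convex.

Now consider the chart
$$(u,\tau)\in[0,1]^{e-1}\times[0,\tfrac12]\ \longmapsto\ (\xi,s)=\frac{((u,1),\tau)}{\sqrt{1+|u|^2}}.$$
On its image, $\psi=1$ and the density of $\mathsf P$ with respect to $du\,d\tau$ is at least a constant $c_0>0$. Each value $F_f(\xi,s)$ is convex in $f$, so
$$\int F_f\,d\mathsf P=c_0\iint|A_ef(u,q\tau)|\,du\,d\tau+G_2(f)=\frac{c_0}q\int_0^1\|f\|_{e,\theta}\,d\theta+G_2(f),$$
with $G_2$ convex. The last equality holds because $A_ef(u,w)$ vanishes unless $0<w<2n\le q/2$.

Lemma 3 now applies with $\lambda=c_0\lambda_0/(qZ)$. For all large $k$, it gives
$$\log N\big(C^{-k}q^{-(e+1)/2}\big)\ge cq^e.$$
Here $C$ does not depend on $B$, so $C^{-k}=q^{-O(1/B)}$. For fixed $B$, consecutive accuracies have bounded ratio. Taking $B$ large and using the monotonicity of $N$ completes the proof. ∎
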